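\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=20truemm]{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\xout}{x_{\mathrm{out}}}

\begin{document}

\title{Dimension-free Zeroth-order Optimization of Non-smooth Non-convex Functions with Bounded Effective Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best known bound for finding a $(\delta,\varepsilon)$-Goldstein stationary point of an $L$-Lipschitz function on $\R^n$ from stochastic function values is $O(n\Delta L^2/(\delta\varepsilon^3))$, where $\Delta$ is the initial gap. In this paper, we identify a quantity that can replace the dimension $n$. The \emph{effective width} of $f$ is the least $W$ such that, for every $\sigma>0$, the Hessian of the Gaussian smoothing $f_\sigma$ has nuclear norm at most $W/\sigma$. It is at most the Gaussian width of the set of gradients of $f$, and it is independent of $n$ for many non-smooth models. We prove that the classical two-point Gaussian method, with a randomly perturbed output, finds such a point in expectation with $O((\Delta+\delta\varepsilon)W^2L^2/(\delta\varepsilon^5))$ exact or stochastic function values, in every dimension and without convexity or smoothness. The same holds for the random subspace algorithm of Nozawa, Poirion and Takeda when its subspace dimension is at least $144W^2/\varepsilon^2$. The proof rests on a field of descent directions whose Lipschitz constant does not depend on $n$. For stochastic values, we also show that the minimax complexity is $\min\{n,W^2/\varepsilon^2\}\Delta L^2/(\delta\varepsilon^3)$ up to logarithmic factors, provided that $\Delta/(\delta\varepsilon)$ exceeds a constant and $n$, $W/\varepsilon$ and $L/\varepsilon$ exceed polylogarithmic thresholds. For exact values, our lower bound is smaller by a factor $L^2/\varepsilon^2$.
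\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{eq:problem}
  \min_{x\in\R^n} f(x),\qquad f(x)=\E_\xi[F(x,\xi)],
\end{equation}
where each $F(\cdot,\xi)$ is Lipschitz continuous but may be neither smooth nor convex. An algorithm sees only values $F(x,\xi)$, and it may evaluate the same sample $\xi$ at two points. Exact function values are the special case $F(\cdot,\xi)=f$. The standard goal in this setting is a $(\delta,\varepsilon)$-Goldstein stationary point, that is, a point at which some convex combination of subgradients taken within distance $\delta$ has norm at most $\varepsilon$~\cite{goldstein,zhang2020}.

Let $L$ be the Lipschitz constant and $\Delta$ the initial gap. Lin, Zheng and Jordan~\cite{lin} obtained an oracle complexity of order $n^{3/2}\delta^{-1}\varepsilon^{-4}$ for this task. Chen, Xu and Luo~\cite{chen} improved it to $n^{3/2}\delta^{-1}\varepsilon^{-3}$, and Kornowski and Shamir~\cite{ks} reached
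\begin{equation}\label{eq:ks}
  O\left(\frac{n\Delta L^2}{\delta\varepsilon^3}\right).
\end{equation}
The factor $n$ cannot be avoided over all Lipschitz functions~\cite{zhang2026,xia}. Nevertheless, simple methods based on Gaussian perturbations succeed on very large models~\cite{salimans,malladi}.

For smooth objectives there is an explanation. The factor $n$ can be replaced by an effective dimension, such as $\mathrm{ED}_1(f)=\sup_x\|\nabla^2f(x)\|_*$, where $\|\cdot\|_*$ is the nuclear norm~\cite{yue,malladi,akiyama}. This quantity is not finite for a function with a kink. Nozawa, Poirion and Takeda~\cite{npt} raised the problem of reducing the dependence on $n$ for non-smooth functions, and studied a random subspace algorithm for the convex case. They left two questions open. In which problem settings does the dimension really affect zeroth-order methods? What is the rate of their algorithm on non-smooth non-convex functions?

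For Goldstein stationarity there is a specific obstacle. The known link between smoothing and stationarity requires the random perturbation to stay inside the ball of radius $\delta$~\cite{lin,lei}. A Gaussian perturbation $\mu u$ has length about $\mu\sqrt n$, so $\mu$ must be of order at most $\delta/\sqrt n$. The curvature of the smoothed function then grows with $n$, even if $f$ depends on a single coordinate.

\subsection{Main Contribution}
We measure a Lipschitz function by its \emph{effective width}
\[
  W(f):=\sup_{\sigma>0}\ \sigma\,\mathrm{ED}_1(f_\sigma),
\]
where $f_\sigma$ is the Gaussian smoothing of $f$. We always have $W(f)\le L\sqrt n$, and $W(f)$ is often much smaller. For example, it is at most $L\sqrt{2\log(2m)}$ for any combination of maxima and minima of $m$ affine functions with slopes of norm at most $L$. For functions with $W(f)\le W$, our results are the following.
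\begin{itemize}
\item A small gradient of $f_\mu$ at $x$ implies Goldstein stationarity, in expectation, at the \emph{perturbed} point $x+\mu u$, as soon as $\mu$ is of order $\delta\varepsilon/W$ (Theorem~\ref{thm:transfer}). The perturbation may be arbitrarily long compared with $\delta$. The corresponding statement at $x$ itself is false.
\item The two-point Gaussian method of Nesterov and Spokoiny~\cite{ns}, with such a perturbed output, has oracle complexity
\[
  O\left(\frac{W^2}{\varepsilon^2}\cdot\frac{(\Delta+\delta\varepsilon)L^2}{\delta\varepsilon^3}\right)
\]
for exact or stochastic values (Theorem~\ref{thm:upper}). The same bound holds for the algorithm of~\cite{npt} with subspace dimension $d\ge144W^2/\varepsilon^2$. The guarantee is global and contains no $n$. It improves on \eqref{eq:ks} when $n\gg W^2/\varepsilon^2$ and $\Delta\ge\delta\varepsilon$.
\item With stochastic values, every randomized algorithm needs $\min\{n,W^2/\varepsilon^2\}\Delta L^2/(\delta\varepsilon^3)$ evaluations, up to a factor of order $\log^5(\Delta/(\delta\varepsilon))$ (Theorem~\ref{thm:lower}). This requires $\Delta/(\delta\varepsilon)$ to exceed a constant, and $n$, $W/\varepsilon$ and $L/\varepsilon$ to exceed polylogarithmic thresholds. In this range, the dimension matters until it reaches $W^2/\varepsilon^2$, and beyond that the classical method is optimal up to logarithms. With exact values, our lower bound is smaller by a factor $L^2/\varepsilon^2$.
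\end{itemize}

\subsection{Related Works on Effective Dimension and Lower Bounds}
The closest upper bound is due to Akiyama~\cite{akiyama}, who analyzed the two-point method for twice differentiable non-convex functions with bounded $\mathrm{ED}_1$. Our descent estimate (Lemma~\ref{lem:descent}) is a variant of the one in that work and uses the same idea of integrating along rays. The Gaussian width of the set of gradients was used as a complexity measure by Eldan~\cite{eldan} in the theory of large deviations.

The main new ingredient is the passage from $f_\mu$ back to $f$. It uses a pseudo-gradient field with Lipschitz constant $6/\delta$. Pseudo-gradient fields are classical in critical point theory~\cite{chang}, where they are built from partitions of unity and are only locally Lipschitz. Our construction is variational, in the spirit of Kirszbraun's theorem and of the Lasry--Lions regularization~\cite{ll}.

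Lower bounds matching \eqref{eq:ks} were proved by Zhang et al.~\cite{zhang2026} for queries in a ball, and by Xia and Yuan~\cite{xia} on the whole space. Like the latter work, which builds on the chains of~\cite{carmon}, we force the algorithm to estimate one hidden direction after another. The basic instance of~\cite{xia} with $K$ stages has a Lipschitz bound of order $\varepsilon\sqrt K$, which is too large for our purpose. We arrange the stages in a binary search tree, which brings it down to order $\varepsilon\log^{3/2}K$.

\subsection{Organization}
Section~\ref{sec:prelim} collects facts on Gaussian smoothing and Gaussian vectors, and Section~\ref{sec:algorithm} describes the algorithm. Section~\ref{sec:transfer} relates smoothing to Goldstein stationarity. The upper and lower bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:examples} bounds the effective width of some common models.

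\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\hat y=y/\|y\|$ for $y\neq0$, and $[t]_a^b=\min\{b,\max\{a,t\}\}$. For matrices, $\|\cdot\|_{\mathrm{op}}\le\|\cdot\|_F\le\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. The Jacobian of a map $v$ is $Dv$. Throughout, $u\sim\mathcal N(0,I_n)$.

Let $\partial f$ be the Clarke subdifferential of a Lipschitz function $f$. The Goldstein subdifferential and the associated stationarity measure are
\[
  \partial_\delta f(x):=\conv\bigcup_{\|y-x\|\le\delta}\partial f(y),\qquad
  s_\delta(x):=\min\{\|g\| : g\in\partial_\delta f(x)\}.
\]
The set $\partial_\delta f(x)$ is compact and convex, and $s_\delta$ is lower semicontinuous. A point $x$ is $(\delta,\varepsilon)$-Goldstein stationary if $s_\delta(x)\le\varepsilon$. If $\langle\nabla f,e\rangle\ge\gamma$ almost everywhere on an open set, then $\langle g,e\rangle\ge\gamma$ for every Clarke subgradient $g$ at a point of that set~\cite[Theorem~2.5.1]{clarke}.

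\subsection{Gaussian Smoothing Function}
For a scalar or vector function $g$ that is Lipschitz, or bounded and measurable, let $g_\sigma(x):=\E[g(x+\sigma u)]$. This function is smooth for $\sigma>0$. For scalar $g$, we have the standard identities
\begin{equation}\label{eq:heat}
  \nabla g_\sigma(x)=\E\left[\frac{g(x+\sigma u)-g(x-\sigma u)}{2\sigma}u\right],\qquad
  \frac{\partial g_\sigma}{\partial\sigma}=\sigma\tr\nabla^2g_\sigma,\qquad
  (g_\sigma)_\rho=g_{\sqrt{\sigma^2+\rho^2}}.
\end{equation}
Testing the first identity against a unit vector gives
\begin{equation}\label{eq:bounded}
  \|\nabla g_\sigma(x)\|\le\sigma^{-1}\sup|g|.
\end{equation}

\begin{definition}
The effective width of a Lipschitz function $f:\R^n\to\R$ is
\[
  W(f):=\sup_{\sigma>0,\ x\in\R^n}\sigma\|\nabla^2f_\sigma(x)\|_*.
\]
\end{definition}
By the triangle inequality, $W(f+g)\le W(f)+W(g)$ and $W(\E_\xi F(\cdot,\xi))\le\E_\xi W(F(\cdot,\xi))$.

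\begin{proposition}\label{prop:width}
If $f$ is Lipschitz and $\nabla f\in G$ almost everywhere, then $W(f)\le\E\sup_{g\in G}\langle g,u\rangle$. In particular, if $|f(x)-f(y)|\le\|x-y\|_\diamond$ for all $x,y$ and some seminorm $\|\cdot\|_\diamond$, then $W(f)\le\E\|u\|_\diamond$.
\end{proposition}
\begin{proof}
We have $\sigma\nabla^2f_\sigma(x)=\E[\nabla f(x+\sigma u)u^\top]$. The nuclear norm of this matrix is the maximum of $\E\langle\nabla f(x+\sigma u),Ou\rangle$ over orthogonal matrices $O$, and $Ou$ has the same distribution as $u$. For the second claim, take $G=\{g:\langle g,z\rangle\le\|z\|_\diamond\text{ for all }z\}$.
\end{proof}

\begin{lemma}\label{lem:scales}
If $f$ is Lipschitz and $W(f)\le W$, then for all $x$ and all $\sigma,\rho>0$,
\[
  |f_\sigma(x)-f(x)|\le\sigma W,\qquad \|\nabla f_\sigma(x)-\nabla f_\rho(x)\|\le2W|\log(\sigma/\rho)|.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:heat}, $|\partial_\sigma f_\sigma|\le W$, which gives the first bound. With $\sigma'=\sigma/\sqrt2$, we also have $\partial_\sigma\nabla f_\sigma=\sigma\nabla(\tr\nabla^2f_{\sigma'})_{\sigma'}$. By \eqref{eq:bounded}, its norm is at most $\sigma W/\sigma'^2=2W/\sigma$. Integration gives the second bound.
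\end{proof}

\subsection{Random Vectors}
\begin{lemma}\label{lem:gauss}
Let $u\sim\mathcal N(0,I_n)$.
\begin{enumerate}
\item \cite[Theorem~5.6]{blm} If $S$ is $b$-Lipschitz and $\E S(u)=0$, then $\Prob(S(u)\ge t)\le e^{-t^2/(2b^2)}$ for $t>0$.
\item \cite[Theorem~3.20]{blm}, \cite[Proposition~1.3.1]{nualart} If $v:\R^n\to\R^n$ is $C^1$ with bounded Jacobian, then
\begin{align}
  \E\|v(u)\|^2&\le\|\E v(u)\|^2+\E\|Dv(u)\|_F^2,\label{eq:poincare}\\
  \E\big(\langle v(u),u\rangle-\tr Dv(u)\big)^2&\le\E\|v(u)\|^2+\E\|Dv(u)\|_F^2.\label{eq:divergence}
\end{align}
\item \cite[Chapter~2]{wainwright} We have $\E e^{\|u\|^2/4}=2^{n/2}$, and $\Prob(|\|u\|^2/n-1|\ge t)\le2e^{-nt^2/8}$ for $t\in(0,1)$.
\end{enumerate}
\end{lemma}

The next lemma is needed only for the lower bound. Its proof uses the method of mixtures~\cite{dkl}.

\begin{lemma}\label{lem:estimation}
Let $a\sim\mathcal N(0,I_m/m)$, $\nu\ge0$ and $M\le m(1+\nu^2)/100$. A procedure adaptively chooses unit vectors $q_1,\dots,q_M$, observes each $\langle a,q_i\rangle$ with independent $\mathcal N(0,\nu^2/m)$ noise, and returns a unit vector $y$. Then $\Prob(\langle a,y\rangle\ge0.4)\le2e^{-m/200}$.
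\end{lemma}
\begin{proof}
After $i$ observations, the conditional distribution of $a$ is $\mathcal N(b_i,\Sigma_i)$, where $b_0=0$, $\Sigma_0=I_m/m$ and
\[
  b_i=b_{i-1}+\zeta_ig_i,\qquad\Sigma_i=\Sigma_{i-1}-g_ig_i^\top,\qquad
  g_i=\frac{\Sigma_{i-1}q_i}{\sqrt{q_i^\top\Sigma_{i-1}q_i+\nu^2/m}}.
\]
Here $\zeta_i$ is standard normal given the past, and $g_i=0$ if the denominator vanishes. From $0\preceq\Sigma_{i-1}\preceq I_m/m$ we get $\|g_i\|^2\le1/(m(1+\nu^2))$. Hence $Q:=\sum_ig_ig_i^\top=\Sigma_0-\Sigma_M$ satisfies $Q\preceq I_m/m$ and $\tr Q\le1/100$.

For each fixed $\lambda\in\R^m$, successive conditioning gives $\E\exp(\langle\lambda,b_M\rangle-\frac12\lambda^\top Q\lambda)=1$. Averaging over $\lambda\sim\mathcal N(0,mI_m)$, we obtain
\[
  1=\E\left[\det(I_m+mQ)^{-1/2}\exp\left(\tfrac12b_M^\top(Q+I_m/m)^{-1}b_M\right)\right]\ge e^{-m/200}\,\E e^{m\|b_M\|^2/4}.
\]
Thus $\Prob(\|b_M\|\ge0.2)\le e^{-m/200}$. Given the observations and $y$, the variable $\langle a-b_M,y\rangle$ is centered normal with variance at most $1/m$. It is at least $0.2$ with probability at most $e^{-m/50}$.
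\end{proof}

\section{Algorithm}\label{sec:algorithm}
Algorithm~\ref{alg} contains two known methods. For $d=\infty$, it is the random gradient-free method with central differences~\cite{ns}. For finite $d$, it is the random subspace algorithm of~\cite{npt}, whose step size and smoothing parameter correspond to $\alpha\sqrt n/d$ and $\mu\sqrt{n/d}$. Our only change is the perturbation in the last line.

\begin{algorithm}[h]
\caption{Two-point Gaussian method with perturbed output}\label{alg}
\begin{algorithmic}
\REQUIRE $x_0$, $\alpha>0$, $\mu>0$, $N\ge1$, $d\in\{1,2,\dots\}\cup\{\infty\}$
\FOR{$k=0,\dots,N-1$}
\STATE If $d=\infty$, draw $z_k\sim\mathcal N(0,I_n)$.
\STATE If $d<\infty$, draw $P_k\in\R^{n\times d}$ and $u_k\in\R^d$ with independent $\mathcal N(0,1)$ entries, and set $z_k=P_ku_k/\sqrt d$.
\STATE Draw an independent sample $\xi_k$ and set
\[
  x_{k+1}=x_k-\alpha\,\frac{F(x_k+\mu z_k,\xi_k)-F(x_k-\mu z_k,\xi_k)}{2\mu}\,z_k.
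\]
\ENDFOR
\STATE Draw $T$ uniformly from $\{0,\dots,N-1\}$ and $u\sim\mathcal N(0,I_n)$. Return $\xout=x_T+\mu u$.
\end{algorithmic}
\end{algorithm}

The direction $z_k$ has the distribution of $\chi u$, where $\chi>0$ is independent of $u$. If $d<\infty$, then $d\chi^2$ is chi-squared with $d$ degrees of freedom. If $d=\infty$, then $\chi=1$, and we read $1/d$ as $0$. In both cases,
\begin{equation}\label{eq:chi}
  \E\chi\le1,\qquad\E\chi^2=1,\qquad\E\chi^3\le2,\qquad\E\chi^4=1+2/d\le3.
\end{equation}

A step of the algorithm has length proportional to $\sqrt n$, and its scalar coefficient depends on its direction. The following variant of the estimate in~\cite{akiyama} controls such a step.

\begin{lemma}\label{lem:descent}
Let $\Phi$ be Lipschitz and $C^2$, with $\|\nabla^2\Phi\|_*\le\tau$ everywhere. Let $S:\R^n\to\R$ be $b$-Lipschitz with $\E S(u)=0$. Then, for every $x$,
\[
  \E\,\Phi(x+S(u)u)\le\Phi(x)+\langle\nabla\Phi(x),\E[S(u)u]\rangle+11\tau b^2.
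\]
\end{lemma}
\begin{proof}
For fixed $t\in\R$, let $v_t(u)=\nabla\Phi(x+tu)-\nabla\Phi(x)$. Both $|\tr Dv_t|$ and $\|Dv_t\|_F$ are at most $\tau|t|$. By \eqref{eq:heat} and \eqref{eq:bounded},
\[
  \|\E v_t(u)\|=\left\|\int_0^{|t|}\sigma\nabla(\tr\nabla^2\Phi)_\sigma(x)\,\mathrm d\sigma\right\|\le\tau|t|.
\]
Therefore \eqref{eq:poincare} gives $\E\|v_t(u)\|^2\le2\tau^2t^2$, and \eqref{eq:divergence} gives
\[
  \big(\E\langle v_t(u),u\rangle^2\big)^{1/2}\le(1+\sqrt3)\tau|t|.
\]
The remainder $\Phi(x+S(u)u)-\Phi(x)-S(u)\langle\nabla\Phi(x),u\rangle$ equals $\int_0^{S(u)}\langle v_t(u),u\rangle\,\mathrm dt$. By Fubini's theorem, the Cauchy--Schwarz inequality and Lemma~\ref{lem:gauss}.1, its expected absolute value is at most
\[
  (1+\sqrt3)\tau\int_0^\infty t\left(\Prob(S\ge t)^{1/2}+\Prob(S\le-t)^{1/2}\right)\mathrm dt
  \le2(1+\sqrt3)\tau\int_0^\infty te^{-t^2/(4b^2)}\,\mathrm dt.
\]
The right-hand side is $4(1+\sqrt3)\tau b^2\le11\tau b^2$.
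\end{proof}

\section{From Gaussian Smoothing to Goldstein Stationarity}\label{sec:transfer}
At a point that is not Goldstein stationary, some unit vector has a positive inner product with all nearby gradients. We first show that these vectors can be combined into a Lipschitz field. We then show that the gradient of a function with small effective width is almost uncorrelated with any such field.

\subsection{A Lipschitz Field of Descent Directions}
\begin{lemma}\label{lem:selection}
Let $r>0$, and let $e:\R^n\to\R^n$ be any map with $\|e(y)\|\le1$ for all $y$. There is a $(3/r)$-Lipschitz map $v:\R^n\to\R^n$ such that
\[
  v(x)\in\conv\{e(y):\|y-x\|\le r\}\quad\text{for every }x.
\]
\end{lemma}
\begin{proof}
By scaling, we may assume $r=3$. Fix a lattice $Y$ such that every point of $\R^n$ is within distance $1/10$ of $Y$. For a finitely supported probability vector $\lambda$ on $Y$, put $\bar y=\sum_y\lambda_yy$, $\bar e=\sum_y\lambda_ye(y)$, and
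\begin{align}
  J_x(\lambda)&:=\sum_y\lambda_y\big(\|y-\bar y\|^2+\|e(y)-\bar e\|^2-2\|y-x\|^2\big)\label{eq:J1}\\
  &=\sum_y\lambda_y\big(\|y\|^2+\|e(y)\|^2-2\|y-x\|^2\big)-\|\bar y\|^2-\|\bar e\|^2.\label{eq:J2}
\end{align}
We will define $v(x)$ as the vector $\bar e$ of a maximizer of $J_x$.

First, we locate the maximizers. Let $Y_x$ be the finite set of lattice points within distance $3$ of $x$. Let $\lambda$ maximize $J_x$ among the probability vectors on some finite set $Y'$ with $Y_x\subseteq Y'\subseteq Y$. We claim that $\lambda$ is supported on $Y_x$. To see this, translate the coordinates so that $x=0$. Comparison with a point mass at the nearest lattice point gives $J_0(\lambda)\ge-0.02$. On the other hand,
\[
  J_0(\lambda)\le1-\sum_y\lambda_y\|y\|^2-\|\bar y\|^2\le1-2\|\bar y\|^2,
\]
so $\|\bar y\|^2\le0.51$. Let $\psi(y)$ be the expression in parentheses in \eqref{eq:J1}. By \eqref{eq:J2}, $\partial J_0/\partial\lambda_y=\psi(y)-\|\bar y\|^2-\|\bar e\|^2$. Optimality implies that $\psi$ is constant on the support of $\lambda$, and \eqref{eq:J1} shows that this constant is $J_0(\lambda)$. Since
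\[
  \psi(y)=\|e(y)-\bar e\|^2+2\|\bar y\|^2-\|y+\bar y\|^2,
\]
every $y$ in the support satisfies $\|y+\bar y\|^2\le4+1.02+0.02$. Hence $\|y\|\le\sqrt{5.04}+\sqrt{0.51}<3$, as claimed.

It follows that a maximizer of $J_x$ on $Y_x$ is a maximizer among all finitely supported probability vectors. We fix one for each $x$ and set $v(x)=\bar e$. This vector lies in the required convex hull.

Next, we compare the maximizers $\lambda$ and $\lambda'$ chosen at $x$ and $x'$. Let $\kappa=\|\bar y-\bar y'\|^2+\|\bar e-\bar e'\|^2$. By \eqref{eq:J2}, the function $t\mapsto J_x(\lambda+t(\lambda'-\lambda))$ is quadratic with leading coefficient $-\kappa$. Its derivative at $0$ is non-positive, so $J_x(\lambda)-J_x(\lambda')\ge\kappa$. Likewise, $J_{x'}(\lambda')-J_{x'}(\lambda)\ge\kappa$. Adding the two inequalities, we obtain
\[
  2\kappa\le4\langle x-x',\bar y-\bar y'\rangle\le2\|x-x'\|^2+2\|\bar y-\bar y'\|^2.
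\]
Therefore $\|\bar e-\bar e'\|\le\|x-x'\|$.
\end{proof}

\begin{corollary}\label{cor:field}
For every Lipschitz function $f$ and every $\delta>0$, there is a $(6/\delta)$-Lipschitz map $v:\R^n\to\R^n$ with $\|v\|\le1$ such that
\[
  \langle g,v(x)\rangle\ge s_\delta(x)\quad\text{for all }x\in\R^n\text{ and }g\in\partial f(x).
\]
\end{corollary}
\begin{proof}
Let $p(y)$ be the element of least norm in $\partial_{\delta/2}f(y)$. Put $e(y)=p(y)/\|p(y)\|$, or $e(y)=0$ if $p(y)=0$. When $\|y-x\|\le\delta/2$, we have $\partial f(x)\subseteq\partial_{\delta/2}f(y)\subseteq\partial_\delta f(x)$. The optimality condition for $p(y)$ then gives $\langle g,e(y)\rangle\ge\|p(y)\|\ge s_\delta(x)$ for $g\in\partial f(x)$. This inequality is preserved under convex combinations of the vectors $e(y)$, so the claim follows from Lemma~\ref{lem:selection} with $r=\delta/2$.
\end{proof}

\subsection{Stationarity at a Perturbed Point}
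\begin{theorem}\label{thm:transfer}
Let $f:\R^n\to\R$ be Lipschitz with $W(f)\le W$. For all $x\in\R^n$ and $\mu,\delta>0$,
\begin{equation}\label{eq:transfer}
  \E\,s_\delta(x+\mu u)\le\|\nabla f_\mu(x)\|+\frac{12\mu W}{\delta}.
\end{equation}
\end{theorem}
\begin{proof}
Let $v$ be the field of Corollary~\ref{cor:field}. We use the standard interpolation along the heat semigroup~\cite{bgl}. For $0<t\le\mu^2$, put $A_t=\nabla f_{\sqrt t}$, $B_t=v_{\sqrt t}$ and
\[
  \Theta(t):=\E\left[\langle A_t,B_t\rangle\big(x+\sqrt{\mu^2-t}\,u\big)\right].
\]
The fields $A_t$ and $B_t$ are uniformly bounded, and they converge almost everywhere to $\nabla f$ and $v$ as $t\downarrow0$. Hence
\[
  \Theta(0+)=\E\langle\nabla f(x+\mu u),v(x+\mu u)\rangle\ge\E\,s_\delta(x+\mu u).
\]
At the other endpoint, $\Theta(\mu^2)=\langle\nabla f_\mu(x),v_\mu(x)\rangle\le\|\nabla f_\mu(x)\|$.

For $t>0$, both fields have bounded derivatives of all orders, and each of their coordinates solves the heat equation $\partial_t\phi=\frac12\tr\nabla^2\phi$. The product rule gives
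\[
  \partial_t\langle A_t,B_t\rangle-\tfrac12\tr\nabla^2\langle A_t,B_t\rangle=-\tr(DA_t^\top DB_t),
\]
and $\Theta'(t)$ is the expectation of this function at $x+\sqrt{\mu^2-t}\,u$. We have $\|DA_t\|_*\le W/\sqrt t$ and $\|DB_t\|_{\mathrm{op}}\le6/\delta$. Therefore
\[
  \Theta(0+)-\Theta(\mu^2)\le\int_0^{\mu^2}\frac{6W}{\delta\sqrt t}\,\mathrm dt=\frac{12\mu W}{\delta}.\qedhere
\]
\end{proof}

\begin{remark}
The perturbation in \eqref{eq:transfer} cannot be dropped. For $(t,y)\in\R\times\R^{n-1}$, let
\[
  f(t,y)=t-[t]_{-\beta(y)}^{\beta(y)},\qquad\beta(y)=2\max\{\|y\|-2\delta,0\}/\sqrt n.
\]
Proposition~\ref{prop:width} with the seminorm $|t|+2\|y\|/\sqrt n$ gives $W(f)\le3$. Within distance $2\delta$ of the origin, $f(t,y)=t$, so $s_\delta(0)=1$. However, for every fixed $\mu>0$, the norm $\|\nabla f_\mu(0)\|$ tends to $\Prob(|\mathcal N(0,1)|>2)<0.05$ as $n\to\infty$.
\end{remark}

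\section{Global Convergence}\label{sec:upper}
\begin{assumption}\label{ass}
The function $F$ in \eqref{eq:problem} is measurable, $F(x_0,\cdot)$ is integrable, and the following hold for positive constants $L$, $\Delta$ and $W$.
\begin{enumerate}
\item $F(\cdot,\xi)$ is $L(\xi)$-Lipschitz, with $\E L(\xi)^2\le L^2$.
\item $f(x_0)-\inf f\le\Delta$.
\item $W(f)\le W$.
\end{enumerate}
\end{assumption}
The first two conditions are those of~\cite{ks}. The third concerns only the mean $f$, and it follows from the first when $W=L\sqrt n$.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, the output of Algorithm~\ref{alg} satisfies, for every $\delta>0$,
\begin{equation}\label{eq:upper}
  \E\,s_\delta(\xout)\le\left(\frac{\Delta+2\mu W}{\alpha N}+\frac{33\alpha WL^2}{\mu}\right)^{1/2}+\frac{12\mu W}{\delta}+\frac{4W}{\sqrt d}.
\end{equation}
In particular, $\E\,s_\delta(\xout)\le\varepsilon$ holds when
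\begin{equation}\label{eq:parameters}
  \mu=\frac{\delta\varepsilon}{36W},\qquad\alpha=\frac{\mu\varepsilon^2}{600WL^2},\qquad
  \frac{144W^2}{\varepsilon^2}\le d\le\infty,\qquad N\ge4\cdot10^5\,\frac{(\Delta+\delta\varepsilon)W^2L^2}{\delta\varepsilon^5}.
\end{equation}
\end{theorem}
\begin{proof}
We use the potential $\Phi(x):=\E_\chi[\chi^2f_{\mu\chi}(x)]$, which is $f_\mu$ when $d=\infty$. By dominated convergence, $\Phi$ is Lipschitz and $C^2$. From \eqref{eq:chi} and Lemma~\ref{lem:scales},
\begin{equation}\label{eq:potential}
  \|\nabla^2\Phi\|_*\le\frac{W\,\E\chi}{\mu}\le\frac W\mu,\qquad
  \Phi\ge\inf f,\qquad\Phi(x_0)\le f(x_0)+2\mu W.
\end{equation}

Write $z_k=\chi u$, and condition on $x_k$, $\chi$ and $\xi_k$. The update is $x_{k+1}=x_k+S(u)u$, where
\[
  S(u)=-\alpha\chi^2\,\frac{F(x_k+\mu\chi u,\xi_k)-F(x_k-\mu\chi u,\xi_k)}{2\mu\chi}.
\]
The function $S$ is odd and $\alpha\chi^2L(\xi_k)$-Lipschitz, so Lemma~\ref{lem:descent} applies. By \eqref{eq:heat}, the average of $S(u)u$ over $u$ and $\xi_k$ is $-\alpha\chi^2\nabla f_{\mu\chi}(x_k)$. Its further average over $\chi$ is $-\alpha\nabla\Phi(x_k)$. Using $\E\chi^4\le3$, we obtain
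\[
  \E[\Phi(x_{k+1})\mid x_k]\le\Phi(x_k)-\alpha\|\nabla\Phi(x_k)\|^2+\frac{33\alpha^2WL^2}{\mu}.
\]
We sum over $k$ and use \eqref{eq:potential} to get
\begin{equation}\label{eq:gradPhi}
  \E\|\nabla\Phi(x_T)\|^2\le\frac{\Delta+2\mu W}{\alpha N}+\frac{33\alpha WL^2}{\mu}.
\end{equation}

Next, we compare $\nabla\Phi$ with $\nabla f_\mu$. For $y>0$, we have $y|\log y|\le|y-1|+(y-1)^2$. Since $\chi^2$ has mean $1$ and variance $2/d$, Lemma~\ref{lem:scales} gives
\begin{equation}\label{eq:mixture}
  \|\nabla\Phi(x)-\nabla f_\mu(x)\|\le W\,\E\big[\chi^2|\log\chi^2|\big]\le W\left(\sqrt{2/d}+2/d\right)\le\frac{4W}{\sqrt d}.
\end{equation}
Applying Theorem~\ref{thm:transfer} at $x_T$, and then \eqref{eq:mixture}, Jensen's inequality and \eqref{eq:gradPhi}, we arrive at \eqref{eq:upper}.

With the parameters \eqref{eq:parameters}, each of the two terms under the square root is at most $\varepsilon^2/18$, and each of the last two terms is at most $\varepsilon/3$.
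\end{proof}

The algorithm uses $2N$ function values. For $\Delta\ge\delta\varepsilon$, its oracle complexity is therefore \eqref{eq:ks} with $n$ replaced by $W^2/\varepsilon^2$. The only structural information that it needs is the number $W$. The guarantee is the same for finite $d$ as for $d=\infty$, so the gain comes from the structure of $f$ and does not require random projections.

\section{Lower Bound}\label{sec:lower}
In this section we allow a stronger oracle. Independent samples $\xi^{(1)},\xi^{(2)},\dots$ are drawn in advance. In one call, the algorithm chooses any $x\in\R^n$ and any label $i$, and receives $F(x,\xi^{(i)})$. It may be adaptive and randomized, may reuse samples, and may return any point.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Put $\Lambda=\log(\Delta/(\delta\varepsilon))$ and $n_\varepsilon=\min\{n,W^2/\varepsilon^2\}$, and suppose that
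\begin{equation}\label{eq:regime}
  \Delta\ge C\delta\varepsilon,\qquad L\ge C\varepsilon\Lambda^{3/2},\qquad
  n_\varepsilon\ge C\Lambda^4\log\frac{\Delta L}{\delta\varepsilon^2}.
\end{equation}
\begin{enumerate}
\item For every algorithm that makes at most $c\,n_\varepsilon\Delta L^2/(\delta\varepsilon^3\Lambda^5)$ calls, there is an instance satisfying Assumption~\ref{ass} on which $\Prob(s_\delta(\xout)\ge2\varepsilon)\ge3/4$.
\item If the algorithm makes at most $c\,n_\varepsilon\Delta/(\delta\varepsilon\Lambda^5)$ calls, the instance can be chosen with exact values, $F(\cdot,\xi)=f$.
\end{enumerate}
\end{theorem}

We first construct a normalized function $\Psi$ that is to be maximized. The instance will be a rescaling of $-\Psi$, with $x_0=0$.

\subsection{The Hard Instance}
Fix integers $m\ge h\ge2$, and put $K=2^h-1$. The variable is $x=(x^1,\dots,x^h)\in(\R^m)^h$. The instance depends on nonzero vectors $a_1,\dots,a_K\in\R^m$. We call them \emph{regular} if $0.9\le\|a_k\|\le1.1$ for all $k$.

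A dyadic interval of level $\ell\in\{0,\dots,h\}$ is a set $I=\{t_0,\dots,t_0+2^\ell-1\}\subseteq\{0,\dots,K\}$ with $t_0$ divisible by $2^\ell$. These intervals form a binary tree whose leaves are the singletons. If $\ell\ge1$, the \emph{index} of $I$ is $k=t_0+2^{\ell-1}$, and its children are $I^-=\{t\in I:t<k\}$ and $I^+=\{t\in I:t\ge k\}$. Each $k\in\{1,\dots,K\}$ is the index of exactly one interval. We denote its level by $\ell(k)$, so that $2^{\ell(k)-1}$ is the largest power of two dividing $k$. At the interval with index $k$, the path from the root to the leaf $k-1$ turns to $I^-$, and the path to the leaf $k$ turns to $I^+$.

Set $R_\ell=50\cdot2^\ell$ and $V_\ell=(500+50\ell)2^\ell$, so that $V_\ell=2V_{\ell-1}+R_\ell$. Let $\pi$ be the projection of $\R^m$ onto the ball of radius $100$ about the origin. For $y\in\R^m$ and $\ell=\ell(k)$, define
\[
  p_k(y)=4\langle\hat a_k,y\rangle-2\|y\|,\quad\omega_k(y)=\langle a_k,\pi(y)\rangle,\quad
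  r_k(x)=\big[p_k(x^\ell)\big]_0^{R_\ell},\quad\theta_k(x)=\left[\frac{3p_k(x^\ell)}{R_\ell}-1\right]_0^1.
\]
The function $p_k$ is $6$-Lipschitz. We say that $x$ \emph{touches} $k$ if $p_k(x^{\ell(k)})>0$. If $x$ does not touch $k$, then $r_k(x)=\theta_k(x)=0$.

At the leaves, put $\Psi_{\{k-1\}}(x)=250+2\omega_k(x^{\ell(k)})$ for $1\le k\le K$, and $\Psi_{\{K\}}=250$. For an interval $I$ with level $\ell\ge1$ and index $k$, put
\begin{equation}\label{eq:recursion}
  \Psi_I=r_k+(1-\theta_k)\Psi_{I^-}+\theta_k(V_{\ell-1}+\Psi_{I^+}).
\end{equation}
Finally, let
\[
  \Psi(x)=\Psi_{\{0,\dots,K\}}(x)-\sum_{\ell=1}^h\|x^\ell\|.
\]
The recursion acts as a binary search for a point of transition from touched to untouched indices. The leaf that it finds gives a linear signal about the next hidden vector.

Let $w_I(x)$ be the product of the factors $1-\theta_k$ or $\theta_k$ that \eqref{eq:recursion} attaches to the path from the root to $I$. On each level, these weights are non-negative and sum to one. For a noise level $\nu\ge0$, let $\xi=(\xi_1,\dots,\xi_K)$ have independent $\mathcal N(0,\nu^2I_m/m)$ components, and put
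\[
  \Psi(x,\xi)=\Psi(x)+2\sum_{k=1}^Kw_{\{k-1\}}(x)\,\langle\xi_k,\pi(x^{\ell(k)})\rangle.
\]
Then $\E_\xi\Psi(x,\xi)=\Psi(x)$. All these functions are smooth outside a closed null set, and the derivatives below are taken outside that set.

\begin{lemma}\label{lem:size}
If the vectors $a_k$ are regular, then $\sup\Psi-\Psi(0)\le300h2^h$, and $\Psi$ is $200h^{3/2}$-Lipschitz. The Lipschitz constant of $\Psi(\cdot,\xi)$ has root mean square at most $200h^{3/2}+500\nu$.
\end{lemma}
\begin{proof}
Since $|\omega_k|\le110$, induction gives $0\le\Psi_I\le V_\ell$ on level $\ell$. Hence $\sup\Psi-\Psi(0)\le V_h\le300h2^h$. Differentiating \eqref{eq:recursion}, we have
\[
  \nabla\Psi_{\{0,\dots,K\}}=\sum_{I:\ |I|\ge2}w_I\big(\nabla r_k+(V_{\ell-1}+\Psi_{I^+}-\Psi_{I^-})\nabla\theta_k\big)+\sum_{t=0}^Kw_{\{t\}}\nabla\Psi_{\{t\}},
\]
where $k$ and $\ell$ are the index and the level of $I$. The terms of level $\ell$ lie in block $\ell$, and their sum has norm at most $6+36V_{\ell-1}/R_\ell=168+18\ell$. The sum over the leaves has norm at most $2.2$. Each block of $\nabla\Psi$ therefore has norm at most $172+18h\le200h$, which gives the Lipschitz bound.

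Induction on the tree also gives $\sum_t\|\nabla w_{\{t\}}\|\le\sum_{\ell=1}^h36/R_\ell<1$. Thus the noise term is Lipschitz with constant $202\max_k\|\xi_k\|$. By Jensen's inequality and Lemma~\ref{lem:gauss}.3,
\[
  \E\max_k\|\xi_k\|^2\le\frac{4\nu^2}{m}\log(K2^{m/2})\le5\nu^2,
\]
where we used $m\ge h$. The last claim follows from $202\sqrt5<500$.
\end{proof}

\begin{lemma}\label{lem:nonstationary}
If the vectors $a_k$ are regular and $x$ does not touch $K$, then every element of $\partial_{1/2}\Psi(x)$ has norm at least $1/8$.
\end{lemma}
\begin{proof}
For $y\ne0$, write $\gamma=\langle\hat a_k,\hat y\rangle$. We have $\nabla p_k(y)=4\hat a_k-2\hat y$. The gradient $\nabla\omega_k(y)$ equals $a_k$ if $\|y\|<100$, and it is a positive multiple of $\hat a_k-\gamma\hat y$ if $\|y\|>100$. Consequently,
\begin{align}
  &\langle\nabla p_k(y),\hat a_k\rangle\ge2,&&\langle\nabla\omega_k(y),\hat a_k\rangle\ge0,\label{eq:dir1}\\
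  &\langle\nabla p_k(y),\hat a_k-\hat y\rangle=6(1-\gamma)\ge0,&&\langle\nabla\omega_k(y),\hat a_k-\hat y\rangle\ge0.\label{eq:dir2}
\end{align}
Let $B$ be the open unit ball about $x$. It suffices to find a unit vector along which the derivative of $\Psi$ is at least $1/8$ almost everywhere on $B$.

We walk down from the root. At an interval $I$ with index $k$ and level $\ell$, we move to $I^-$ if $p_k(x^\ell)\le7$, move to $I^+$ if $p_k(x^\ell)\ge R_\ell-7$, and stop otherwise. Since $R_\ell\ge100$, we have $\theta_k=0$ throughout $B$ in the first case, and $\theta_k=1$ throughout $B$ in the second. Let $J$ be the interval or leaf where the walk ends. For $x'\in B$,
\begin{equation}\label{eq:local}
  \Psi(x')=\mathrm{const}+\sum_{k\text{ passed}}r_k(x')+\Psi_J(x')-\sum_{\ell=1}^h\|x'^\ell\|.
\end{equation}
The passed indices have distinct levels, all higher than the level of $J$.

Suppose first that $J$ is not a leaf, and let $k$ and $\ell$ be its index and level. Then $r_k=p_k$ on $B$. The only parts of \eqref{eq:local} that depend on block $\ell$ are its norm, $r_k$, $\theta_k$ and $\Psi_{\{k-1\}}$. Indeed, $k-1$ is the only $t\in J$ for which $t+1$ is an index of level $\ell$. We move this block in the direction $\hat a_k$. By \eqref{eq:dir1}, $r_k$ increases at rate at least $2$, while $\theta_k$ and $\Psi_{\{k-1\}}$ do not decrease. Moreover, $\Psi_J$ is non-decreasing in $\theta_k$, because $V_{\ell-1}+\Psi_{J^+}\ge\Psi_{J^-}$. The derivative of $\Psi$ is therefore at least $2-1=1$.

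Suppose now that $J$ is a leaf. It is not $\{K\}$, because $x$ does not touch $K$. Write $J=\{k-1\}$ and $y=x^{\ell(k)}$. The walk moved to $I^-$ at the index $k$, so $p_k(y)\le7$. By \eqref{eq:local}, $\Psi$ depends on block $\ell(k)$ only through the summand
\[
  \varphi(y')=-\|y'\|+\max\{p_k(y'),0\}+2\omega_k(y'),\qquad\|y'-y\|<1.
\]
If $\|y\|\le99$, the derivative of $\varphi$ along $\hat a_k$ is at least $-1+2\|a_k\|\ge0.8$. If $\|y\|>99$, then $p_k(y')\le13$ and $\|y'\|>98$, which imply $\langle\hat a_k,\hat y'\rangle\le0.54$. By \eqref{eq:dir2},
\[
  \langle\nabla\varphi(y'),\hat a_k-\hat y'\rangle\ge1-\langle\hat a_k,\hat y'\rangle\ge0.46.
\]
We also have $\|\nabla\varphi\|\le9.2$ and $\|\hat y'-\hat y\|\le2/99$. Hence $\langle\nabla\varphi(y'),\hat a_k-\hat y\rangle\ge0.46-0.19>1/4$. The vector $\hat a_k-\hat y$ does not depend on $y'$ and has norm at most $2$, which completes the proof.
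\end{proof}

\subsection{The Number of Oracle Calls}
\begin{lemma}\label{lem:stages}
Let $a_1,\dots,a_K$ be independent $\mathcal N(0,I_m/m)$ vectors, and suppose that $M:=\lfloor m(1+\nu^2)/100\rfloor\ge1$. Consider any algorithm that makes at most $KM$ calls to $\Psi(\cdot,\xi^{(i)})$. With probability at least $1-6K^2Me^{-m/250}$, the vectors $a_k$ are regular and the output does not touch $K$.
\end{lemma}
\begin{proof}
We may assume that exactly $KM$ calls are made. Let $\Psi^{(j)}(x,\xi)$ be obtained from $\Psi(x,\xi)$ by replacing $r_k$ and $\theta_k$ with $0$ for all $k\ge j$. The two functions agree at every point that touches no $k\ge j$. For $t\ge1$, the weight $w_{\{t\}}$ contains the factor $\theta_t$, so the leaves $t\ge j$ have weight zero in $\Psi^{(j)}$. Consequently, $\Psi^{(j)}(x,\xi)$ is determined by $x$, by $(a_k,\xi_k)_{k<j}$, and by the single number
\begin{equation}\label{eq:measurement}
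  \langle a_j+\xi_j,\pi(x^{\ell(j)})\rangle.
\end{equation}

Consider a modified run with $K$ stages of $M$ calls each, in which stage $j$ is answered by $\Psi^{(j)}$. We count the output as one more point of stage $K$. Suppose that, in this run, no point of any stage $j$ touches an index $k\ge j$. Then, by induction on the calls, the true run is identical to it, and its output does not touch $K$.

We now examine stage $j$ of the modified run. Condition on the randomness of the algorithm and on $a_k$ and $\xi_k^{(i)}$ for all $k<j$ and all $i$. This fixes the earlier stages. The points of stage $j$ are independent of $a_k$ for $k>j$, and they depend on $a_j$ through at most $M$ numbers of the form \eqref{eq:measurement}. In a call with label $i$, orthogonalize $\pi(x^{\ell(j)})$ against the vectors already used with label $i$ in this stage. The new information, if any, is $\langle a_j+\xi_j^{(i)},q\rangle$ for a unit vector $q$ orthogonal to those vectors. By rotational invariance, $\langle\xi_j^{(i)},q\rangle$ is $\mathcal N(0,\nu^2/m)$ given $a_j$ and the past.

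Thus Lemma~\ref{lem:estimation} applies to each point of stage $j$ and each $k\ge j$, with no observations when $k>j$. If the vectors are regular and the point touches $k$, its block $y=x^{\ell(k)}$ satisfies $\langle a_k,\hat y\rangle>\|a_k\|/2\ge0.45$. This has probability at most $2e^{-m/200}$. By Lemma~\ref{lem:gauss}.3 with $t=0.19$, regularity fails with probability at most $2Ke^{-m/250}$. A union bound over the $KM+1$ points and the $K$ indices gives a total failure probability of at most $2K(KM+2)e^{-m/250}\le6K^2Me^{-m/250}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $h$ be the largest integer with $9600h2^h\delta\varepsilon\le\Delta$, and put
\[
  m=\left\lfloor\min\left\{\frac nh,\ \left(\frac{W}{3200\varepsilon h^2}\right)^2\right\}\right\rfloor.
\]
Take $\nu=L/(16000\varepsilon)$ for the first claim and $\nu=0$ for the second. Below, $c_1$ and $c_2$ are positive absolute constants that do not depend on $C$. When $C$ is large enough, \eqref{eq:regime} gives
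\[
  2\le h\le2\Lambda,\qquad K\ge\frac{c_1\Delta}{\delta\varepsilon\Lambda},\qquad
  m\ge\frac{c_2n_\varepsilon}{\Lambda^4}\ge c_2C\left(\Lambda+\log\frac L\varepsilon\right).
\]
Increasing $C$ if necessary, we get $m\ge\max\{h,100\}$, $3200\varepsilon h^{3/2}\le L/2$, and
\[
  6K^2Me^{-m/250}\le6\cdot4^hm(1+\nu^2)e^{-m/250}\le1/4.
\]

Let $\tilde x$ denote the first $hm\le n$ coordinates of $x\in\R^n$, and define
\[
  F(x,\xi)=-32\delta\varepsilon\,\Psi\big(\tilde x/(2\delta),\xi\big).
\]
This scaling multiplies the norms of gradients by $16\varepsilon$. Suppose that the vectors $a_k$ are regular. By Lemma~\ref{lem:size}, the initial gap is at most $9600h2^h\delta\varepsilon\le\Delta$, and $(\E L(\xi)^2)^{1/2}\le16\varepsilon(200h^{3/2}+500\nu)\le L$. Proposition~\ref{prop:width} with the seminorm $3200\varepsilon h^{3/2}\|\tilde x\|$ gives $W(f)\le3200\varepsilon h^2\sqrt m\le W$. Hence Assumption~\ref{ass} holds. By Lemma~\ref{lem:nonstationary}, $s_\delta(x)\ge2\varepsilon$ whenever $\tilde x/(2\delta)$ does not touch $K$.

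For an algorithm with at most $KM$ calls, Lemma~\ref{lem:stages} and averaging over $(a_k)$ yield a regular choice of these vectors for which $\Prob(s_\delta(\xout)\ge2\varepsilon)\ge3/4$. Both claims now follow from
\[
  KM\ge\frac{Km(1+\nu^2)}{200}\ge\frac{c_1c_2}{200}\cdot\frac{n_\varepsilon\Delta(1+\nu^2)}{\delta\varepsilon\Lambda^5}.\qedhere
\]
\end{proof}

The conclusion of Theorem~\ref{thm:lower} implies $\E\,s_\delta(\xout)>\varepsilon$. Under the first two conditions of Assumption~\ref{ass}, the algorithm of~\cite{ks} achieves $\E\,s_\delta(\xout)\le\varepsilon$ with the number of calls in \eqref{eq:ks}. Using it for $n\le W^2/\varepsilon^2$, and Theorem~\ref{thm:upper} otherwise, we obtain the following.

\begin{corollary}
Suppose that \eqref{eq:regime} holds. The least number of stochastic function values that guarantees $\E\,s_\delta(\xout)\le\varepsilon$ on all instances satisfying Assumption~\ref{ass} is
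\[
  \min\left\{n,\frac{W^2}{\varepsilon^2}\right\}\frac{\Delta L^2}{\delta\varepsilon^3},
\]
up to a factor $O(\log^5(\Delta/(\delta\varepsilon)))$.
\end{corollary}

\section{Examples}\label{sec:examples}
Each bound in this section follows from Proposition~\ref{prop:width} and the triangle inequality for $W$.

\subsection{Linear Models and Piecewise Affine Functions}
Let $F(x,\xi)=\phi_\xi(A_\xi x)$, where $\phi_\xi$ is $1$-Lipschitz. Then $W(f)\le\E\|A_\xi\|_F$. In particular, $W(f)\le1$ for a linear predictor with features of norm at most one and any $1$-Lipschitz loss, such as the ramp loss or a truncated absolute loss. The features may span all of $\R^n$, so $f$ need not be constant in any direction.

If $f(x)=\phi(Ax)$, where $\phi$ is $1$-Lipschitz for the maximum norm and $A$ has $m$ rows of norm at most $L$, then $W(f)\le\E\|Au\|_\infty\le L\sqrt{2\log(2m)}$. This covers arbitrary nested maxima and minima of $m$ affine functions.

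\subsection{Two-layer ReLU Networks}
Consider the training of the hidden weights $x=(x_1,\dots,x_q)$ with fixed output weights $c\in\R^q$:
\[
  F(x,\xi)=\phi_\xi\Big(\sum_{j=1}^qc_j\max\{\langle a_\xi,x_j\rangle,0\}\Big),
\]
where $\|a_\xi\|\le1$ and $\phi_\xi$ is $1$-Lipschitz. The seminorm $\sum_j|c_j||\langle a_\xi,x_j\rangle|$ gives $W(f)\le\|c\|_1$, and we may take $L=\|c\|$. When $\|c\|_1\le1$, Theorem~\ref{thm:upper} gives an oracle complexity of $O((\Delta+\delta\varepsilon)/(\delta\varepsilon^5))$ for every input dimension and every number of neurons.

\subsection{Softmax Regression}
The softmax loss with $q$ classes is $2$-Lipschitz in the maximum norm of the logits. Suppose that the feature vectors, including the constant coordinate for the bias, have average norm $\rho$. With the regularizer $\lambda\|x\|_1$, we obtain
\[
  W(f)\le2\rho\sqrt{2\log(2q)}+\lambda n.
\]
The same bound holds for non-convex separable penalties whose terms are $\lambda$-Lipschitz, such as the capped $L_1$ penalty. In the softmax experiments of~\cite{npt}, $q\le20$ and $\lambda n<2$, although $n$ exceeds $10^6$.

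\section{Conclusion}
We showed that the two-point Gaussian method, with a perturbed output, finds Goldstein stationary points of Lipschitz functions with bounded effective width at a rate that does not depend on the dimension. The same holds for the random subspace algorithm of~\cite{npt} once its subspace dimension is at least $144W^2/\varepsilon^2$. For stochastic function values and in the range \eqref{eq:regime}, the dimension enters the minimax complexity through $\min\{n,W^2/\varepsilon^2\}$, up to logarithmic factors. For exact values and $n\ge W^2/\varepsilon^2$, our bounds match in $W$, $\Delta$ and $\delta$ up to logarithms in the same range, but they leave a gap of $L^2/\varepsilon^2$, which we have not closed. It would also be useful to replace the global bound on the effective width by a bound along the trajectory of the algorithm.

\begin{thebibliography}{99}
\bibitem{akiyama} S.~Akiyama. Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907, 2026.
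\bibitem{bgl} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{carmon} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184:71--120, 2020.
\bibitem{chang} K.-C. Chang. Variational methods for non-differentiable functionals and their applications to partial differential equations. \emph{Journal of Mathematical Analysis and Applications}, 80:102--129, 1981.
\bibitem{chen} L.~Chen, J.~Xu, and L.~Luo. Faster gradient-free algorithms for nonsmooth nonconvex stochastic optimization. In \emph{International Conference on Machine Learning}, 2023.
\bibitem{clarke} F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. SIAM, 1990.
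\bibitem{dkl} V.~H. de~la Pe\~na, M.~J. Klass, and T.~L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Annals of Probability}, 32:1902--1933, 2004.
\bibitem{eldan} R.~Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geometric and Functional Analysis}, 28:1548--1596, 2018.
\bibitem{goldstein} A.~A. Goldstein. Optimization of Lipschitz continuous functions. \emph{Mathematical Programming}, 13:14--22, 1977.
\bibitem{ks} G.~Kornowski and O.~Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. \emph{Journal of Machine Learning Research}, 25, 2024. arXiv:2307.04504.
\bibitem{ll} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel Journal of Mathematics}, 55:257--266, 1986.
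\bibitem{lei} M.~Lei, T.~K. Pong, S.~Sun, and M.-C. Yue. Subdifferentially polynomially bounded functions and Gaussian smoothing-based zeroth-order optimization. arXiv:2405.04150, 2024.
\bibitem{lin} T.~Lin, Z.~Zheng, and M.~I. Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. In \emph{Advances in Neural Information Processing Systems}, 2022.
\bibitem{malladi} S.~Malladi, T.~Gao, E.~Nichani, A.~Damian, J.~D. Lee, D.~Chen, and S.~Arora. Fine-tuning language models with just forward passes. In \emph{Advances in Neural Information Processing Systems}, 2023.
\bibitem{ns} Y.~Nesterov and V.~Spokoiny. Random gradient-free minimization of convex functions. \emph{Foundations of Computational Mathematics}, 17:527--566, 2017.
\bibitem{npt} R.~Nozawa, P.-L. Poirion, and A.~Takeda. Zeroth-order random subspace algorithm for non-smooth convex optimization. arXiv:2401.13944, 2024.
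\bibitem{nualart} D.~Nualart. \emph{The Malliavin Calculus and Related Topics}. Springer, second edition, 2006.
\bibitem{salimans} T.~Salimans, J.~Ho, X.~Chen, S.~Sidor, and I.~Sutskever. Evolution strategies as a scalable alternative to reinforcement learning. arXiv:1703.03864, 2017.
\bibitem{wainwright} M.~J. Wainwright. \emph{High-Dimensional Statistics}. Cambridge University Press, 2019.
\bibitem{xia} Y.~Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
\bibitem{yue} P.~Yue, L.~Yang, C.~Fang, and Z.~Lin. Zeroth-order optimization with weak dimension dependency. In \emph{Conference on Learning Theory}, 2023.
\bibitem{zhang2026} H.~Zhang, W.~Wu, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275, 2026.
\bibitem{zhang2020} J.~Zhang, H.~Lin, S.~Jegelka, S.~Sra, and A.~Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. In \emph{International Conference on Machine Learning}, 2020.
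\end{thebibliography}

\end{document}
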